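# HOW MANY GRAPH EIGENVECTORS IS A QUADRATIC PROBE WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear probe on the first $k$ Laplacian eigenvectors approximates every function $f$ with squared error at most $\mathcal E(f)/\lambda_{k+1}$, where $\mathcal E$ is the graph energy. No $k$-dimensional space has a better worst case. How many features does a quadratic probe need for the same guarantee? We prove that, on every finite weighted graph, $\sqrt k\,\mathrm{polylog}\,k$ label-independent features suffice, up to a universal factor in the error. For any fixed degree $p$, $k^{1/p}\,\mathrm{polylog}\,k$ features suffice, up to a factor depending only on $p$. Counting monomials shows that the exponent is optimal. For quadratic probes we also find the exact price of compression when a small additive error is allowed. For fixed $\varepsilon>0$, error $2\mathcal E(f)/\lambda_{k+1}+\varepsilon\|f\|^2$ is always attainable with $O(\sqrt k\log k)$ features. Replacing $2$ by any $a<2$, with $\varepsilon<1-a/2$, forces $\Omega(k)$ features on hypercubes. The features are constructed for the probe, and the leading eigenvectors can fall far short of them. The results are asymptotic and concern the span of the products rather than a particular coefficient penalty.

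## 1 INTRODUCTION

Graph-based semi-supervised learning and spectral contrastive learning share one recipe: compute features from unlabeled similarities, then fit a simple predictor, or *probe*, to the labels. For linear probes the worst-case choice of features is settled. The leading eigenvectors are optimal, and each additional feature buys one additional eigenvalue.

Anonymous (2027) appends pairwise products to spectral features and investigates whether the resulting gains come from new directions or from a changed penalty. The evidence comes from three image graphs and one constructed family. It leaves a more basic question open: **how many useful directions can the products of $d$ features supply?**

Counting allows about $d^2/2$, but there are reasons to expect far fewer. Products of the leading eigenvectors of a cycle merely double the available frequencies. Moreover, $d$ features on $N$ vertices have $dN$ parameters, whereas a general subspace of dimension $d^2$ has about $d^2N$.

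We show that **the counting bound is attained on every graph, up to logarithms in the dimension and a constant in the error**. Suitably chosen features with a probe of fixed degree $p$ do the work of about $d^p$ eigenvectors (Theorem 1). No eigengap, cluster structure, degree bound or manifold is assumed, and the bounds do not depend on $N$. For quadratic probes with an arbitrarily small fixed additive error, the constant is exactly two (Theorems 2 and 3). The corresponding statement for general positive-semidefinite penalties is false.

We first fix the approximation criterion, then give the dimension law, its price and its consequence for classification. Appendix A contains the proofs.

## 2 RELATED WORK: WIDTHS, PROBES AND PRODUCTS

Optimality of eigenspaces for ellipsoids is classical width theory (Pinkus, 1985). HaoChen et al. (2021) bound the linear-probe error of spectral features on augmentation graphs. Johnson et al. (2023) prove that these features are minimax optimal for linear probes. Theirs is the guarantee we match in lower dimension.

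The closest result on nonlinear probes is that of Dubois et al. (2022). For tasks that are exactly constant on equivalence classes, they show that richer probes permit smaller representations, with bounds through VC dimension and memorization capacity. In graph terms, these are targets of zero energy on a disconnected graph. We treat all targets on all graphs. Empirically, Bordes et al. (2023) find that the advantage of nonlinear probes is largest for narrow representations.

In model reduction, quadratic decoders can replace a linear model by one of roughly square-root dimension (Barnett & Farhat, 2022). Buchfink et al. (2023) prove the monomial-counting lower bound and ask how sharp it is. Their width encodes functions, whereas ours encodes vertices, so only the counting argument is shared. On a fixed compact manifold, products of leading eigenfunctions have low approximate rank (Lu et al., 2019). For characters of abelian groups, our question resembles the search for small additive bases (Alon et al., 2009).

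Several ingredients are borrowed. Lemma 1 is a rank-one case of an inequality of Araki & Yamagami (1981). Our proof of it uses the scalar identity behind Eq. (7) of Anonymous (2027). Radial normalization of spectral embeddings is central in Lee et al. (2014). Tensor sketches (Ahle et al., 2020), conditional-gradient iteration (Frank & Wolfe, 1956) and product codes for categories (Shi et al., 2020) are established. Our auxiliary decomposition adapts the penalized-density argument of Komlós & Szemerédi (1996); see Oveis Gharan & Trevisan (2014) for expander partitions from eigenvalues. We claim as new the dimension law, the construction that combines these tools, and the threshold at two.

## 3 A COMMON APPROXIMATION CRITERION

Let $X$ be a set of $N$ vertices, with weights $\mu_x>0$ and symmetric edge weights $W_{xy}\ge0$. A *field* is a map $F:X\to\mathbb R^n$. With $|\cdot|$ the Euclidean norm, put

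$$\|F\|^2=\sum_x\mu_x|F(x)|^2,\qquad \mathcal E(F)=\frac12\sum_{x,y}W_{xy}|F(x)-F(y)|^2 .$$

The Laplacian $L=\mathrm{diag}(\mu)^{-1}(\mathrm{diag}(W\mathbf 1)-W)$ is self-adjoint on $L^2(\mu)$, and $\mathcal E(f)=\langle f,Lf\rangle$. Constant $\mu$ gives the combinatorial Laplacian, and degree weights give the normalized one.

Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues, with orthonormal eigenvectors $u_i$. Let $P_k$ project onto the first $k$ of them. Throughout, $1\le k<N$ and $\lambda_{k+1}>0$. The linear benchmark is

$$\|f-P_kf\|^2\le\mathcal E(f)/\lambda_{k+1}.\tag{1}$$

A *representation* with $d$ features is any map $\Phi:X\to\mathbb R^d$. Its degree-$p$ probes form the linear space

$$\mathcal P_p(\Phi)=\{x\mapsto Q(\Phi(x)):\ Q\text{ a polynomial of degree at most }p\}.$$

The representation is chosen from the graph before the target is known. The best worst-case squared error is therefore

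$$w_p(d)=\inf_{\Phi:X\to\mathbb R^d}\ \sup_{\mathcal E(f)\le1}\ \mathrm{dist}\big(f,\mathcal P_p(\Phi)\big)^2 .$$

For a field, squared distances are summed over coordinates. The letter $C$ denotes absolute constants, and $C_p,c_p>0$ depend only on $p$. Their values may change between occurrences. Logarithms are natural unless a base is shown.

## 4 HOW MANY DIRECTIONS CAN PRODUCTS SUPPLY?

### 4.1 A dimension law on every graph

**Theorem 1 (Polynomial probes compress the spectrum).** *Let $p\ge2$. For every finite weighted graph and every $k$ with $\lambda_{k+1}>0$, there is a representation $\Phi$ with*

$$d\le C_p\,k^{1/p}\log^9(2k)$$

*features such that, for all $f:X\to\mathbb R$,*

$$\mathrm{dist}\big(f,\mathcal P_p(\Phi)\big)^2\le C\,2^p\,\frac{\mathcal E(f)}{\lambda_{k+1}}.\tag{2}$$

Together with dimension counting, this bounds $w_p$ on each individual graph from both sides.

**Corollary 1 (Polynomial widths are governed by the spectrum).** *Let the graph be connected, $p\ge2$, $d\ge1$ and $D=\binom{d+p}{p}<N$. Put $k=\lfloor c_pd^p/\log^{9p}(2d)\rfloor$. If $k\ge1$, then*

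$$w_1(d)=\frac1{\lambda_{d+2}},\qquad \frac1{\lambda_{D+1}}\le w_p(d)\le\frac{C\,2^p}{\lambda_{k+1}}.$$

### 4.2 Reweighting and leading eigenvectors fall short

The projected control of Anonymous (2027) keeps the affine span of the features and changes only the penalty. Whatever the features and penalty, its parametric component has worst-case squared error at least $1/\lambda_{d+2}$. With suitable features, the unprojected products move the eigenvalue index to nearly $d^2$. This comparison concerns the parametric component alone. That study also fits a graph correction, which is absent here.

The choice of features matters. On the unweighted $N$-cycle, the first $d=2r+1$ eigenvectors have frequencies at most $r$. Diffusion weighting preserves their span. So does row normalization, because the row norms are constant. Their products span exactly the frequencies at most $2r$.

For $d^2<N$, a quadratic probe on these coordinates therefore has worst-case squared error of order $N^2/d^2$, the same order as a linear probe. Corollary 1 gives $N^2/d^4$ up to logarithms. A small gain on spectral coordinates thus says little about the gain available from products of other features.

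## 5 WHAT DOES THE COMPRESSION COST?

### 5.1 An explicit constant

Theorem 1 is deduced from the following statement. It allows an additive error, and in return has an explicit constant and a single logarithm.

**Theorem 2 (Compression at price $2^{p-1}$).** *Let $p\ge2$ and $0<\varepsilon<1$. For every finite weighted graph and every $k$ with $\lambda_{k+1}>0$, there is a representation $\Phi$ with*

$$d\le C_p\,\varepsilon^{-4}k^{1/p}\log(2k)$$

*features such that, for all $f:X\to\mathbb R$,*

$$\mathrm{dist}\big(f,\mathcal P_p(\Phi)\big)^2\le2^{p-1}\frac{\mathcal E(f)}{\lambda_{k+1}}+\varepsilon\|f\|^2 .\tag{3}$$

*For fixed $p$, it can be found in expected time polynomial in $N$ and $1/\varepsilon$, given exact real arithmetic, symmetric eigendecomposition and Gaussian sampling.*

**Why it holds.** Take $p=2$ and a field $F$ of targets. Its roughly $\sqrt k$ strongest directions can be stored in linear features. The remainder $Y$ is spread over many directions.

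Put $\phi=Y/|Y|$ and $Z=\phi\otimes Y$. Then $Y$ is a bilinear function of $\phi$ and $Z$. The field $Z$ has at most twice the energy of $Y$, so Eq. (1) places it near a $k$-dimensional space.

We now apply independent Gaussian maps to $\phi$ and to the whitened leading part of $Z$, each with about $\sqrt k$ outputs. Because $\phi$ is spread out, the resulting products act like $k$ independent measurements. Iterating against the targets that remain poorly approximated gives one representation for all targets.

To remove the additive term, we apply Theorem 2 inside cells that satisfy a Poincaré inequality. Cells with $k_i$ small eigenvalues need about $\sqrt{k_i}$ features each. They can share about $\sqrt{\sum_ik_i}$ features, in the way small squares pack into a larger square.

### 5.2 The factor two is a threshold

**Theorem 3 (A smaller price prevents the compression).** *Fix $p\ge2$, $0\le a<p$ and $0\le\varepsilon<1-a/p$. There is $c>0$ such that the following holds for all sufficiently large $n$. On the hypercube $\{-1,1\}^n$ with $k=\sum_{j<p}\binom nj$, every representation satisfying*

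$$\mathrm{dist}\big(f,\mathcal P_p(\Phi)\big)^2\le a\,\frac{\mathcal E(f)}{\lambda_{k+1}}+\varepsilon\|f\|^2\quad\text{for all }f$$

*has $d\ge c\,k^{1/(p-1)}$. In particular, $d\ge ck$ when $p=2$.*

For quadratic probes with small fixed $\varepsilon$, the number of features needed over all graphs thus drops from order $k$ at $a<2$ to $O(\sqrt k\log k)$ at $a=2$. The constant comes from the identity $t^2=2t-1+(1-t)^2$, which also prescribes the scalar control in Anonymous (2027).

Nonnegativity of the edge weights is essential. Replace $L$ by the projector onto the orthogonal complement of the affine functions on the hypercube, and take $k=n+1$. For this positive-semidefinite penalty, any bound of the form (3) with fixed $p$ and fixed $\varepsilon<1$ needs $\Omega(k)$ features, whatever the constant in front of the energy (Appendix A.8).

## 6 WHAT FOLLOWS FOR CLASSIFICATION?

Normalize $\mu$ to a probability measure. For a labeling $y$ with $n_y$ classes, let

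$$\alpha=\sum_{x,x'}W_{xx'}\mathbf 1\{y_x\ne y_{x'}\}.$$

With degree weights, $\alpha$ is the probability that a random edge joins different classes. Predict by argmax and measure error under $\mu$. The standard consequence of Eq. (1) is a linear probe on $k$ eigenvectors with error at most $2\alpha/\lambda_{k+1}$.

**Corollary 2 (One compressed representation for all labelings).** *Let $\Phi$ be as in Theorem 2. Every labeling admits class scores in $\mathcal P_p(\Phi)$ with error at most $2^p\alpha/\lambda_{k+1}+2\varepsilon$. From $m$ independent labeled vertices drawn from $\mu$, an estimator that sees vertices only through $\Phi$ attains expected error at most*

$$\frac{2^p\alpha}{\lambda_{k+1}}+2\varepsilon+C_p\,\frac{n_y\,\varepsilon^{-4p}\,k\log^p(2k)}{m}.$$

For fixed $p$ and $\varepsilon$, the estimation term is within logarithmic factors of the usual term for $k$ linear features. The saving is in the dimension of the representation, not in the number of labels.

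## 7 DISCUSSION AND CONCLUSION

In worst-case approximation of smooth targets, a quadratic probe on $d$ well-chosen features is worth about $d^2$ eigenvectors on every graph. Reweighting the linear span cannot reproduce this, and the leading eigenvectors need not realize it. Features for a polynomial probe should therefore be designed for that probe.

Three limitations remain. For $p\ge3$, we locate the best constant in Eq. (3) only between $p$ and $2^{p-1}$. We have not optimized the logarithms or the dependence on $\varepsilon$, so the bounds make no numerical prediction at dimensions such as $d=64$. Finally, the features are functions on the given vertex set. We claim neither an extension to new vertices nor a guarantee for a prescribed ridge penalty, and we claim no running time for Theorem 1.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The external results used in the proofs are stated where they are applied.

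## A PROOFS

Sections A.1–A.4 prove Theorem 2, and Sections A.5–A.7 deduce Theorem 1. Section A.8 proves Theorem 3, and Section A.9 proves the corollaries.

### A.1 Normalized squaring at most doubles energy

**Lemma 1.** *For a field $Y$, let $\phi(x)=Y(x)/|Y(x)|$, with $\phi(x)=0$ where $Y(x)=0$, and let $Z=\phi\otimes Y$. Then*

$$|Z(x)|=|Y(x)|,\qquad Y(x)=(\phi(x)^\top\otimes I)Z(x),\qquad\mathcal E(Z)\le2\mathcal E(Y).$$

*Proof.* The first two identities are immediate. For vertices $x,x'$, put $r=|Y(x)|$, $r'=|Y(x')|$ and $t=\langle\phi(x),\phi(x')\rangle$. Then

$$|Z(x)-Z(x')|^2=r^2+r'^2-2rr't^2=2|Y(x)-Y(x')|^2-(r-r')^2-2rr'(1-t)^2 .$$

Drop the last two terms and sum against $W_{xx'}\ge0$. ∎

This is the only step in the proof of Theorem 2 that uses the signs of the edge weights.

### A.2 A Gaussian sketch for spread-out factors

**Lemma 2.** *Let $b\ge1$, and let $v_0,\dots,v_{j-1}$ be fields with $|v_i(x)|\le1$ for $i\ge1$. Put $\nu_x=\mu_x|v_0(x)|^2$ and assume*

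$$\sum_x\mu_xv_0(x)v_0(x)^\top\preceq I,\qquad\sum_x\nu_x\le b^j,\qquad\sum_x\nu_xv_i(x)v_i(x)^\top\preceq b^{\,j-i}I\quad(1\le i<j).\tag{4}$$

*Let $\Gamma_0,\dots,\Gamma_{j-1}$ be independent matrices with $s$ rows and independent $\mathcal N(0,1/s)$ entries. For a tensor $c$, define*

$$f(x)=\Big\langle\bigotimes_iv_i(x),\,c\Big\rangle,\qquad\hat f(x)=\Big\langle\bigotimes_i\Gamma_iv_i(x),\ \Big(\bigotimes_i\Gamma_i\Big)c\Big\rangle .$$

*Then $\hat f$ is a polynomial of degree at most $j$ in the $js$ coordinates of the fields $\Gamma_iv_i$, and*

$$\mathbb E\hat f=f,\qquad\mathbb E\|\hat f-f\|^2\le\Big[\Big(1+\frac{1+b}s\Big)^j-1\Big]|c|^2 .$$

*Proof.* The polynomial form is clear from the definition. Put $S_i=\Gamma_i^\top\Gamma_i$. Since $\mathbb ES_i=I$, independence gives $\mathbb E\hat f=f$. The Gaussian fourth-moment formula gives

$$\mathbb E[S_ivv^\top S_i]=(1+1/s)\,vv^\top+|v|^2I/s .$$

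Expanding the tensor product of these expressions,

$$\mathbb E\|\hat f\|^2=\sum_{J\subseteq\{0,\dots,j-1\}}(1+1/s)^{j-|J|}s^{-|J|}\,c^\top M_Jc .\tag{5}$$

Here $M_J=\sum_x\mu_x\bigotimes_iO_i(x)$, where $O_i=|v_i|^2I$ for $i\in J$ and $O_i=v_iv_i^\top$ otherwise. In both cases $0\preceq O_i\preceq I$ for $i\ge1$.

We claim that $M_J\preceq b^{|J|}I$. There are three cases.

- If $0\notin J$, replace every factor with $i\ge1$ by the identity. The first condition in (4) gives $M_J\preceq I$.
- If $J$ contains all indices, the second condition gives $M_J\preceq b^jI$.
- Otherwise the complement of $J$ consists of $j-|J|\ge1$ positive integers, so its largest element $i$ satisfies $i\ge j-|J|$. Replace all factors other than $0$ and $i$ by the identity. The third condition gives $M_J\preceq b^{j-i}I\preceq b^{|J|}I$.

Subtract $\|f\|^2=c^\top M_\varnothing c$ from Eq. (5). All coefficients remain nonnegative, so the claim and the binomial theorem give the variance bound. ∎

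### A.3 Compressing one field

Fix $0<\delta<1$ and set

$$b=(k/\delta)^{1/p},\qquad s=\lceil4pb/\delta\rceil,\qquad d_0=sp(p+1)/2 .$$

For $j\le p$, the bracket in Lemma 2 is at most $e^{2pb/s}-1\le e^{\delta/2}-1\le\delta$.

**Proposition 1.** *For every field $F:X\to\mathbb R^n$ with $\|F\|=1$, there is a random representation $\Phi$ with $d_0$ features such that*

$$\mathbb E\,\mathrm{dist}\big(F,\mathcal P_p(\Phi)\big)^2\le2^{p-1}\mathcal E(F)/\lambda_{k+1}+2\delta .$$

*Proof.* **Splitting and squaring.** Start with $Z_0=F$. For $j=1,\dots,p$, let

$$\Sigma_j=\sum_x\mu_xZ_{j-1}(x)Z_{j-1}(x)^\top,$$

and let $\Pi_j$ be its spectral projector onto eigenvalues greater than $b^{-j}$. Define pointwise

$$G_j=\Pi_jZ_{j-1},\qquad Y_j=(I-\Pi_j)Z_{j-1},\qquad h_j=\Sigma_j^{-1/2}G_j,$$

with the inverse taken on the range of $\Pi_j$. Let $\phi_j$ and $Z_j=\phi_j\otimes Y_j$ be given by Lemma 1.

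An orthogonal projection increases neither pointwise norms nor energy. Hence

$$|Z_j(x)|=|Y_j(x)|\le|Z_{j-1}(x)|,\qquad\mathcal E(Y_p)\le2^{p-1}\mathcal E(F).\tag{6}$$

Also $\|G_j\|^2=\|Z_{j-1}\|^2-\|Z_j\|^2$, so $\sum_j\|G_j\|^2\le1$. The definition of $\Pi_j$ gives

$$\sum_x\mu_xY_j(x)Y_j(x)^\top\preceq b^{-j}I,\qquad\sum_x\mu_xh_j(x)h_j(x)^\top=\Pi_j,\qquad|h_j(x)|^2\le b^j|Z_{j-1}(x)|^2 .\tag{7}$$

Put $K_0(x)=I_n$ and $K_j(x)=\phi_j(x)^\top\otimes\dots\otimes\phi_1(x)^\top\otimes I_n$. These maps have norm at most one, and $K_{j-1}Y_j=K_jZ_j$ by Lemma 1. Substituting $Z_{j-1}=G_j+Y_j$ repeatedly gives

$$F=\sum_{j=1}^pK_{j-1}G_j+K_{p-1}Y_p .\tag{8}$$

**The last term.** By Eq. (7) and Cauchy–Schwarz, $|\sum_x\mu_xu_i(x)Y_p(x)|^2\le b^{-p}$ for every $i$. Thus $\|P_kY_p\|^2\le kb^{-p}=\delta$. Equations (1) and (6) now give

$$\|K_{p-1}Y_p\|^2\le\|Y_p\|^2\le\delta+2^{p-1}\mathcal E(F)/\lambda_{k+1}.\tag{9}$$

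**The other terms.** Since $G_j=\Sigma_j^{1/2}\Pi_jh_j$, coordinate $l$ of $K_{j-1}G_j$ has the form

$$\langle h_j\otimes\phi_1\otimes\dots\otimes\phi_{j-1},\ c_{jl}\rangle .$$

The tensors $c_{j1},\dots,c_{jn}$ together list the entries of $\Sigma_j^{1/2}\Pi_j$. Hence $\sum_l|c_{jl}|^2=\operatorname{tr}(\Sigma_j\Pi_j)=\|G_j\|^2$.

Take $v_0=h_j$ and $v_i=\phi_i$ for $1\le i<j$. The first two conditions in (4) follow from Eq. (7) and $\|Z_{j-1}\|\le1$. For $1\le i<j$, Eqs. (6) and (7) give $\nu_x\le b^j\mu_x|Y_i(x)|^2$. Therefore

$$\sum_x\nu_x\phi_i(x)\phi_i(x)^\top\preceq b^j\sum_x\mu_xY_i(x)Y_i(x)^\top\preceq b^{\,j-i}I,$$

which is the third condition.

Apply Lemma 2 with the same Gaussian matrices for all $l$. It gives an unbiased approximation of $K_{j-1}G_j$ from $js$ features, with mean squared error at most $\delta\|G_j\|^2$.

Use independent matrices for different $j$, and let $\Phi$ collect all $d_0$ features. The sketching errors are independent and centered, and the last term of Eq. (8) is deterministic. All cross terms therefore vanish in expectation. The total mean squared error is at most the right side of Eq. (9) plus $\delta\sum_j\|G_j\|^2\le\delta$. ∎

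### A.4 From one field to all targets: proof of Theorem 2

Set $\delta=\varepsilon/4$ and $B=2^{p-1}L/\lambda_{k+1}+3\delta I$. All operators in this section act on $L^2(\mu)$.

**One response.** Let $\rho\succeq0$ have trace one. Write $\rho=\sum_l\langle\cdot,f_l\rangle f_l$ and apply Proposition 1 to $F=(f_l)_l$. If $T$ is the orthogonal projector onto the resulting $\mathcal P_p(\Phi)$, then

$$\mathbb E\operatorname{tr}\rho(I-T)\le\operatorname{tr}(\rho B)-\delta .$$

The random variable on the left lies in $[0,1]$. By Markov's inequality, with probability at least $\delta/2$,

$$\operatorname{tr}\rho(I-B-T)\le0 .\tag{10}$$

By homogeneity, a projector satisfying Eq. (10) exists for every $\rho\succeq0$. Its rank is at most $D_0=(d_0+1)^p$. Put $q=\max\{2,\lceil\log D_0\rceil\}$. Its Schatten norm then satisfies $\|T\|_q\le D_0^{1/q}\le e$.

**The iteration.** Start with $\bar T_0=0$. At step $m$, let $M_m=I-B-\bar T_m$, and let $M_m^+$ be its positive part. Stop if $M_m^+=0$. Otherwise choose $T_m$ satisfying Eq. (10) for $\rho=(M_m^+)^{q-1}$, and set

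$$\gamma=\frac1{m+2},\qquad\bar T_{m+1}=(1-\gamma)\bar T_m+\gamma T_m,\qquad\Delta=\bar T_m-T_m .$$

Then $\|\Delta\|_q\le2e$. Since $\Delta=(I-B-T_m)-M_m$, Eq. (10) gives

$$\operatorname{tr}\big((M_m^+)^{q-1}\Delta\big)\le-\|M_m^+\|_q^q .\tag{11}$$

Moreover $M_{m+1}=M_m+\gamma\Delta\preceq M_m^++\gamma\Delta$. Monotonicity of eigenvalues gives $\|M_{m+1}^+\|_q\le\|M_m^++\gamma\Delta\|_q$.

For $q\ge2$, the inequality of Ball et al. (1994) implies

$$\|A+H\|_q^2+\|A-H\|_q^2\le2\|A\|_q^2+2(q-1)\|H\|_q^2 .$$

By convexity, $\|A-H\|_q^2$ is at least its tangent approximation at $A$. For $0\ne A\succeq0$ and self-adjoint $H$, it follows that

$$\|A+H\|_q^2\le\|A\|_q^2+2\|A\|_q^{2-q}\operatorname{tr}(A^{q-1}H)+2(q-1)\|H\|_q^2 .$$

Take $A=M_m^+$ and $H=\gamma\Delta$, and use Eq. (11). With $\beta=8e^2q$,

$$\|M_{m+1}^+\|_q^2\le\frac m{m+2}\|M_m^+\|_q^2+\frac\beta{(m+2)^2}.$$

Induction gives $\|M_m^+\|_q^2\le\beta/(m+1)$ for $m\ge1$. Hence $M_m\preceq\delta I$ for some $m\le\lceil\beta/\delta^2\rceil$.

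**The representation.** Concatenate the representations used in these $m$ steps, and let $T_*$ project onto the degree-$p$ probes of the concatenation. Then $T_*\succeq T_i$ for every $i$. Since $\bar T_m$ is a nonnegative combination of the $T_i$ with total weight at most one, $T_*\succeq\bar T_m$. Consequently

$$I-T_*\preceq B+\delta I=2^{p-1}L/\lambda_{k+1}+\varepsilon I,$$

which is Eq. (3). The number of features is

$$md_0\le C_p\,\delta^{-3-1/p}k^{1/p}\log(2k/\delta)\le C_p\,\varepsilon^{-4}k^{1/p}\log(2k).$$

Each step needs at most $2/\delta$ draws in expectation, and Eq. (10) can be checked directly. The fields in Proposition 1 have dimension at most $N^{2^p}$. All matrices thus have polynomial size for fixed $p$, which proves the running-time statement. ∎

### A.5 Disjoint pieces can share features

**Lemma 3.** *Let $S_1,\dots,S_r$ be disjoint sets with representations $\Phi_i:S_i\to\mathbb R^{d_i}$, where $d_i\ge0$. Their union has a representation $\Phi$ with at most $4p\big(\sum_i(d_i+1)^p\big)^{1/p}$ features such that $\mathcal P_p(\Phi)$ contains every function whose restriction to each $S_i$ lies in $\mathcal P_p(\Phi_i)$.*

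*Proof.* Round $d_i+1$ up to a power of two, $n_i$. Let $n$ be the least power of two with $n^p\ge\sum_in_i^p$. Then $n\le4(\sum_i(d_i+1)^p)^{1/p}$.

Place disjoint dyadic cubes $I_{i1}\times\dots\times I_{ip}$ of side $n_i$ in $\{1,\dots,n\}^p$, in decreasing order of size. This is possible because, at each step, the free region is a union of dyadic cubes of the current side and has positive volume.

Define $pn$ features $g_{t,a}$, for $t\le p$ and $a\le n$. On $S_i$, as $a$ runs through $I_{it}$, let $g_{t,a}$ list the constant $1$, then the coordinates of $\Phi_i$, then zeros. For $a\notin I_{it}$, set $g_{t,a}=0$ on $S_i$.

If $(a_1,\dots,a_p)$ lies in cube $i$, it lies in no other cube, so $\prod_tg_{t,a_t}$ vanishes outside $S_i$. On $S_i$, these products include every monomial of degree at most $p$ in $\Phi_i$. ∎

### A.6 Cells on which the additive error can be absorbed

Put $\eta=1/48$ and $R=(I+48L/\lambda_{k+1})^{-1}$. As an average of heat kernels, $R$ has nonnegative entries and unit row sums. The weights $\omega(x,y)=\mu_xR_{xy}$ are therefore symmetric and nonnegative, with $\sum_y\omega(x,y)=\mu_x$.

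Write $\omega(S,S')$ for the sum of $\omega$ over $S\times S'$, and define

$$\mathcal D_S(f)=\frac12\sum_{x,y\in S}\omega(x,y)(f(x)-f(y))^2,\qquad\mathcal D=\mathcal D_X .$$

The spectral theorem gives

$$R\preceq P_k+\eta I,\qquad\mathcal D(f)=\langle f,(I-R)f\rangle\le48\,\mathcal E(f)/\lambda_{k+1}.\tag{12}$$

For nonempty $S$, define its density and leverage by

$$\varrho(S)=\frac{\omega(S,S)}{\mu(S)},\qquad\ell(S)=\sum_{x\in S}\mu_x\sum_{i\le k}u_i(x)^2 .$$

The compression of $P_k$ to functions supported on $S$ has trace $\ell(S)$, and $\ell(X)=k$. Testing Eq. (12) on $\mathbf 1_S$ gives $\varrho(S)\le\ell(S)+\eta$.

**Extracting cells.** Let $\theta=1/\log_2(48k)$ and

$$\psi(S)=\max\{\ell(S)/\eta,\,1\}^\theta\in[1,2].$$

Start with $U=X$. While $U$ contains a set of density at least $1/3$, choose a nonempty $S\subseteq U$ maximizing $\varrho(S)/\psi(S)$. Call it a *cell* and remove it from $U$.

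From now on, $U$ denotes the final remainder. All its nonempty subsets have density below $1/3$.

**Lemma 4.** *For a cell $S$, put $k_S=\lfloor\ell(S)/\eta\rfloor$. Then $k_S\ge1$, $\sum_Sk_S\le48k$, and the following hold.*

1. *With $g=\theta^2/1152$ and $\bar f_S$ the $\mu$-mean on $S$, every $f$ satisfies $g\sum_{x\in S}\mu_x(f(x)-\bar f_S)^2\le\mathcal D_S(f)$.*
2. *If $k_S<|S|$, eigenvalue number $k_S+1$ of the graph $(S,\mu,\omega)$ is at least $1/24$.*

*Proof.* A cell has $\varrho(S)\ge1/6$, hence $\ell(S)\ge7\eta$. The bounds on $k_S$ follow from this and disjointness.

By maximality and monotonicity of $\psi$, every $S'\subseteq S$ satisfies

$$\omega(S',S')\le\varrho(S)\mu(S').\tag{13}$$

If also $\ell(S')\le\ell(S)/2$, then $\psi(S')\le2^{-\theta}\psi(S)$, because $\ell(S)\ge2\eta$. In that case the right side of Eq. (13) improves by the factor $2^{-\theta}$.

Split $S=S'\sqcup S''$ with $\ell(S')\le\ell(S)/2$. Since $1-2^{-\theta}\ge\theta/2$,

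$$2\omega(S',S'')\ge\varrho(S)(1-2^{-\theta})\mu(S')\ge\frac\theta{12}\min\{\mu(S'),\mu(S'')\}.$$

Consider the reversible chain on $S$ that follows $R$ but stays in place instead of leaving $S$. Its conductance is at least $\theta/24$. Cheeger's inequality states that a reversible chain with conductance $\varphi$ has spectral gap at least $\varphi^2/2$ (Sinclair & Jerrum, 1989). This proves part 1, which is trivial when $|S|=1$.

For part 2, apply Eq. (13) to $S\setminus\{x\}$. It gives $2\omega(x,S)\ge\varrho(S)\mu_x$, so $\omega(x,S)\ge\mu_x/12$ for every $x\in S$. For $f$ supported on $S$, Eq. (12) then yields

$$\mathcal D_S(f)=\sum_{x\in S}\omega(x,S)f(x)^2-\langle f,Rf\rangle\ge\Big(\frac1{12}-\eta\Big)\|f\|^2-\langle f,P_kf\rangle .$$

The compression of $P_k$ has at most $k_S$ eigenvalues above $\eta$. On a subspace of codimension at most $k_S$, the right side is therefore at least $(1/12-2\eta)\|f\|^2=\|f\|^2/24$. The min–max principle completes the proof. ∎

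**Features on the cells.** If $k_S<|S|$, apply Theorem 2 to $(S,\mu,\omega)$ with parameters $k_S$ and $\varepsilon=g$. This gives $\Phi_S$ with $d_S\le C_pk_S^{1/p}\log^9(2k)$ features. Constants are probes, so we may apply Eq. (3) to $f-\bar f_S$. Lemma 4 gives

$$\mathrm{dist}\big(f|_S,\mathcal P_p(\Phi_S)\big)^2\le\kappa_1\mathcal D_S(f),\qquad\kappa_1=24\cdot2^{p-1}+1 .$$

If $k_S\ge|S|$, split $S$ into singletons instead. Each needs no features and has no error.

Call the resulting sets *pieces*. They partition $X\setminus U$ and satisfy

$$\sum_{\text{pieces}}(d_S+1)^p\le C_p\,k\log^{9p}(2k).\tag{14}$$

Define $f^\circ$ on $X\setminus U$ by projecting $f$ orthogonally onto the probes of each piece. The map $f\mapsto f^\circ$ is linear. Since different cells have disjoint sets of internal edges,

$$\sum_{y\notin U}\mu_y(f(y)-f^\circ(y))^2\le\kappa_1\mathcal D(f).\tag{15}$$

### A.7 The remaining vertices: proof of Theorem 1

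Each vertex of $U$ will either copy the features of one vertex outside $U$ or become a singleton piece. We first route $U$ fractionally and then round the routing.

**A routing with bounded congestion.** Every nonempty $S\subseteq U$ has density below $1/3$, so it contains a vertex $x$ with $\omega(x,S)\le\mu_x/3$. Removing such vertices one at a time orders $U$ as $x_1,x_2,\dots$, with

$$\omega(x_i,\{x_i,x_{i+1},\dots\})\le\mu_{x_i}/3 .\tag{16}$$

Say that $y$ *precedes* $x_i$ if $y\notin U$, or if $y=x_j$ with $j<i$. From $x\in U$, move to a preceding vertex $y$ with probability $\pi(x,y)$ proportional to $\omega(x,y)$. Stop on leaving $U$, which takes at most $|U|$ steps.

By Eq. (16), $\mu_x\pi(x,y)\le\frac32\omega(x,y)$. A vertex $y\in U$ can be entered only from later vertices, so Eq. (16) also gives

$$\sum_{x\in U}\mu_x\pi(x,y)\le\tfrac12\mu_y\quad(y\in U),\qquad\sum_{x\in U}\mu_x\pi(x,y)\le\tfrac32\mu_y\quad(y\notin U).$$

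Start the walk from the measure $\mu|_U$. After $j$ steps, the mass still in $U$ is at most $2^{-j}\mu$ pointwise. If $H(x,\cdot)$ is the exit distribution from $x$, summing over $j$ gives

$$\sum_{x\in U}\mu_xH(x,y)\le3\mu_y .$$

Each edge can be traversed in only one direction. The squared increment of $f$ at step $j+1$ therefore has integral at most $\frac32\,2^{-j}\mathcal D(f)$. By Minkowski's inequality,

$$\sum_{x\in U}\sum_y\mu_xH(x,y)(f(x)-f(y))^2\le\frac32\Big(\sum_{j\ge0}2^{-j/2}\Big)^2\mathcal D(f)\le18\,\mathcal D(f).$$

Combining the last two displays with Eq. (15),

$$\sum_{x\in U}\sum_y\mu_xH(x,y)(f(x)-f^\circ(y))^2\le\kappa_2\mathcal D(f),\qquad\kappa_2=36+6\kappa_1 .\tag{17}$$

**Rounding.** Give the range of $P_k$, modulo the kernel of $\mathcal D$, the Euclidean norm $\sqrt{\kappa_2\mathcal D}$. This space has dimension at most $k$.

When $H(x,y)>0$, Eq. (17) shows that the functional $f\mapsto\sqrt{\mu_x}\,(f(x)-f^\circ(y))$ vanishes on that kernel. It is therefore represented by a vector $v_{xy}$, and Eq. (17) becomes

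$$\sum_{x\in U}\sum_yH(x,y)\,v_{xy}v_{xy}^\top\preceq I .$$

Put $\tau=\log(2k)$. Call $x\in U$ *heavy* if $\sum_yH(x,y)|v_{xy}|^2>1/\tau$, and *light* otherwise. Taking traces shows that at most $k\tau$ vertices are heavy.

Independently for each light $x$, draw $y(x)$ from $H(x,\cdot)$ conditioned on $|v_{xy}|^2\le2/\tau$. By Markov's inequality, the conditioning event has probability at least $1/2$. Hence

$$\Xi=\sum_{x\text{ light}}v_{x,y(x)}v_{x,y(x)}^\top$$

satisfies $\mathbb E\,\Xi\preceq2I$.

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For a sum $\Xi$ of independent positive-semidefinite matrices of dimension at most $k$, each of norm at most $r$, it gives

$$\mathbb E\lambda_{\max}(\Xi)\le(e-1)\lambda_{\max}(\mathbb E\,\Xi)+r\log k .$$

Here $r=2/\tau$, so the right side is at most $6$. Fix an outcome with $\Xi\preceq6I$; in dimension zero any outcome will do. For every $f$ in the range of $P_k$,

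$$\sum_{x\text{ light}}\mu_x\big(f(x)-f^\circ(y(x))\big)^2\le6\kappa_2\mathcal D(f).\tag{18}$$

**The representation.** Add the heavy vertices as singleton pieces, and apply Lemma 3 to all pieces. By Eq. (14) and the bound on heavy vertices, the result has at most $C_pk^{1/p}\log^9(2k)$ features. Extend it to light vertices by $\Phi(x)=\Phi(y(x))$.

Let $f$ lie in the range of $P_k$. Lemma 3 gives one polynomial in $\Phi$ that equals $f^\circ$ outside $U$ and equals $f$ at heavy vertices. At a light vertex it takes the value $f^\circ(y(x))$. Equations (15), (18) and (12) give

$$\mathrm{dist}\big(f,\mathcal P_p(\Phi)\big)^2\le48(\kappa_1+6\kappa_2)\,\mathcal E(f)/\lambda_{k+1}.$$

For general $f$, apply this bound to $P_kf$, whose energy is at most $\mathcal E(f)$, and bound $f-P_kf$ by Eq. (1). Since $\kappa_1,\kappa_2\le C2^p$, the triangle inequality proves Eq. (2). ∎

### A.8 The lower bound: proof of Theorem 3

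Give $\{-1,1\}^n$ the uniform probability measure.

**Lemma 5.** *For every $p$ and $0\le\sigma<1$, there is $c>0$ such that the following holds for all sufficiently large $n$. If $\mathrm{dist}(x_i,\mathcal P_p(\Phi))\le\sigma$ for every coordinate function $x_i$, then $\Phi$ has at least $cn$ features.*

*Proof.* We may assume $d\le n$. By padding with zeros we may also assume $d\ge2$; this does not affect the conclusion for large $n$. Choose an integer $r\ge1$ with $\sigma'=\sigma+1/r<1$.

Let $Q_i(\Phi)$ be the best approximation of $x_i$. Clip it to $[-1,1]$ and round down to a multiple of $1/r$, obtaining $z_i$. Then $\|x_i-z_i\|\le\sigma'$.

The vector $z=(z_1,\dots,z_n)$ is determined by the signs of the $M=(2r+1)n$ polynomials $Q_i-j/r$, $|j|\le r$. For $M\ge d\ge2$, any $M$ polynomials of degree at most $p$ in $d$ variables have at most $(50pM/d)^d$ sign patterns, zeros included (Matoušek, 2002, Theorem 6.2.1). The entropy of $z$ is therefore at most $d\log(50pM/d)$.

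Conditional expectation is the best predictor given $z$, so $\|\mathbb E[x_i\mid z]\|^2\ge1-\sigma'^2$. Pinsker's inequality gives the mutual-information bound

$$I(x_i;z)\ge\tfrac12\|\mathbb E[x_i\mid z]\|^2 .$$

Since the $x_i$ are independent, $\sum_iI(x_i;z)\le I(x;z)$, which is the entropy of $z$. Thus

$$\frac{1-\sigma'^2}2\le\frac dn\log\frac{50p(2r+1)n}d .$$

The right side tends to zero as $d/n\to0$, so $d/n$ is bounded below. ∎

Scale the edge weights so that $Lf(x)=\frac12\sum_i\big(f(x)-f(x^{\oplus i})\big)$, where $x^{\oplus i}$ flips coordinate $i$. Scaling does not change $\mathcal E/\lambda_{k+1}$. A product of $j$ distinct coordinates has eigenvalue $j$, so $\lambda_{k+1}=p$ and $\mathcal E(x_i)=\|x_i\|^2=1$.

The hypothesis of Theorem 3 gives $\mathrm{dist}(x_i,\mathcal P_p(\Phi))^2\le a/p+\varepsilon<1$. Lemma 5 and the bound $k\le(n+1)^{p-1}$ complete the proof. ∎

For the projector penalty in Section 5.2, eigenvalue number $k+1$ equals one and every $x_i$ has zero energy. The claim made there is Lemma 5 with $\sigma=\sqrt\varepsilon$.

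### A.9 Proofs of the corollaries

*Corollary 1.* The space $\mathcal P_p(\Phi)$ has dimension at most $D$. Some nonzero $f\in\mathrm{span}(u_1,\dots,u_{D+1})$ is therefore orthogonal to it. This $f$ is orthogonal to the constants and the graph is connected, so $\mathcal E(f)>0$. Its squared distance from the probes is $\|f\|^2\ge\mathcal E(f)/\lambda_{D+1}$, which is the lower bound.

For $p=1$, the same argument gives $w_1(d)\ge1/\lambda_{d+2}$. By Eq. (1), the representation $(u_2,\dots,u_{d+1})$ attains this value.

For the upper bound, take $c_p\le1/p!$. Then $k\le D<N$ and $\log(2k)\le p\log(2d)$. If $c_p$ is small enough, Theorem 1 uses at most $d$ features. ∎

*Corollary 2.* The one-hot field $\mathbf y$ has $\|\mathbf y\|^2=1$ and $\mathcal E(\mathbf y)=\alpha$. If a score field $V$ misclassifies $x$, some wrong class scores at least as high as the true class, so $|V(x)-\mathbf y(x)|^2\ge1/2$. The classification error is thus at most $2\|V-\mathbf y\|^2$. Summing Eq. (3) over the classes gives the first claim.

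For responses bounded by one, any distribution and any $D$-dimensional linear class, the estimator of Forster & Warmuth (2002) from $m$ independent samples has expected squared error at most that of the best function in the class plus $CD/m$. Apply it to each class indicator, using the monomials of $\Phi$ as covariates. Since $D\le(d+1)^p\le C_p\varepsilon^{-4p}k\log^p(2k)$, summing over the classes gives the second claim. ∎
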